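# When Do Microdata Help to Forecast Aggregates? A Scan Criterion for Nonlinear Economies

Claude

*Autonomous unpublished manuscript*

**Abstract.** When does the cross-sectional distribution improve a forecast that already uses the history of the aggregates? I study nonlinear, non-stationary economies with an infinite-dimensional state, observed through a generic panel of aggregate series. The answer is given by a scan statistic: the largest excess of shocks over data releases in any interval ending today. If it is negative, microdata are worthless, however large the shocks. In particular, a panel with one more series than shocks makes them redundant. If it is positive, microdata strictly lower the mean squared error of every series at every horizon. For data of finite precision, I find the value of microdata to leading order. That value is created by large shocks and collected after they subside. The assumptions hold in multi-sector menu-cost models. The main tool is an embedding theorem for infinite-dimensional systems with unobserved forcing.

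## 1 Introduction

Why would a forecaster who has the whole history of the aggregates need individual prices? Chen, Gao, Hazell, Lei and Lian (2026) find that UK price quotes added little to inflation forecasts before 2020 and became useful afterward. They interpret this against a benchmark in which the aggregates reveal past shocks, and a known law of motion turns those shocks into the current distribution of firms. They suggest that granular shocks or an unstable law of motion can break the benchmark, and that nonlinear price setting magnifies the damage.

Three questions remain. When does the benchmark hold outside linear models? Once broken, how long does it stay broken? What are microdata worth in the meantime?

This paper answers them for a forecaster who knows the model. Suppose that $m$ aggregate series are released each period, and that $k_t$ shocks are active at date $t$. Define

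$$
D_t=\sup_{s<t}\sum_{r=s+1}^{t}(k_r-m). \tag{1}
$$

For almost every panel of aggregates, there are three main results.

First, if $D_t<0$, the aggregate history determines the entire current distribution. Microdata then improve no forecast under any loss function. The result uses no linearization. With at most $k$ shocks per period, $k+1$ series make microdata redundant at every date.

Second, if $D_t>0$, microdata strictly improve the mean squared error of every series at every horizon. The sign of (1) therefore dates the start and the end of each episode of outperformance, apart from the boundary case $D_t=0$.

Third, when aggregates are published to finitely many digits, the log-score gain from microdata has an explicit leading term. Each digit contributes the smaller of two scans. One looks backward for shocks that the aggregates have not yet revealed. The other looks forward for releases that will reveal them.

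I verify the assumptions in multi-sector pricing models with general adjustment hazards.

**Related literature.** The sufficiency of aggregates in heterogeneous-agent economies has been studied numerically (Krusell and Smith, 1998), to first order (Auclert et al., 2024), and empirically (Chang, Chen and Schorfheide, 2024). In linear models it is a question of fundamentalness (Fernández-Villaverde et al., 2007). The closest result there is that of Anderson and Deistler (2008): generic finite-dimensional linear systems with more outputs than shocks have no zeros. The $k+1$ theorem here is a nonlinear, infinite-dimensional and non-stationary counterpart.

The method belongs to the embedding literature begun by Takens (1981) and Sauer, Yorke and Casdagli (1991). The closest results are the almost-sure embedding theorems of Barański, Gutman and Śpiewak (2020, 2023). From them I take the idea of fixing the true path, covering its rivals and applying Fubini's theorem. The notion of "almost every" is the prevalence of Hunt, Sauer and Yorke (1992).

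Two further ideas come from coding theory. The positive part of (1) follows the recursion of Lindley (1952), which appears as "information debt" for linear streaming codes in Martinian (2004). Sorting rival paths by the date at which they leave the truth is standard for tree codes (Forney, 1974).

## 2 Environment

### 2.1 Microdata

The state $\mu_t$ is the cross-sectional distribution of firms. It evolves by

$$
\mu_t=T_t(\mu_{t-1},u_t),\qquad u_{t,i}=2^{-a_{t,i}}\varepsilon_{t,i},\quad i=1,\dots,K .
$$

The vectors $\varepsilon_t$ are bounded and independent over time. The maps $T_t$ may be nonlinear and may change every period. The deterministic *calendar* $a_{t,i}\in\{0,1,\dots,\infty\}$ records the sizes of the shocks, with $\infty$ marking an inactive shock.

The micro forecaster observes $\mathcal F_t=\sigma(\mu_s:s\le t)$.

### 2.2 Macro Data

The macro forecaster observes the history of $Y_t=g_t(\mu_t)\in\mathbb R^m$. No counting rule can hold for every $g_t$, since the $m$ series could be copies of one another. I therefore start from an arbitrary baseline $g_t^0$, such as inflation and other official aggregates, and set

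$$
g_t=g_t^0+\tau W. \tag{2}
$$

Here $\tau>0$ may be arbitrarily small. The function $W$ is drawn once, independently of the shocks. It is the same at all dates and is known to both forecasters.

When the state is a distribution, each coordinate of $W$ has the form $\int\Phi(z,\ell(\mu))\,\mu(dz)$. It averages an outcome that depends on a firm's own state $z$ and on one aggregate index $\ell$. "Almost every panel" refers to the draw of $W$.

## 3 A Scan Criterion for the Value of Microdata

### 3.1 Definitions

**Roadmap.** I first define the value of microdata and two scans, and then state the theorem. Appendix A contains the formal assumptions and the proofs.

**Part I: The Value of Microdata.** Let $Y_t^n=2^{-n}\lfloor2^nY_t\rfloor$ be the release rounded to $n$ binary digits. The expected log-score gain from microdata, in forecasting the next $h$ releases, is

$$
V^n_{t,h}=H\big(Y^n_{t+1:t+h}\mid Y^n_{\le t}\big)-H\big(Y^n_{t+1:t+h}\mid\mathcal F_t\big),
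$$

where $H$ is Shannon entropy in bits.

**Part II: A Backward Scan and a Forward Scan.** Let $k_t^{(d)}=\#\{i:a_{t,i}<d\}$. This counts the shocks that are large enough to move the $d$-th digit. Define

$$
D_t^{(d)}=\sup_{s<t}\sum_{r=s+1}^{t}\big(k_r^{(d)}-m\big),\qquad
F_{t,h}^{(d)}=\max_{t\le e\le t+h}\sum_{r=t+1}^{e}\big(m-k_r^{(d)}\big).
$$

Empty sums are zero. Setting $d=\infty$ gives $k_t$ and $D_t$. I call $D_t^+=\max\{D_t,0\}$ the *backlog*.

### 3.2 Theory

The assumptions say that the economy is stable, that recent shocks leave a trace in the distribution, that moments distinguish distributions, and that episodes with a backlog end.

**Theorem 1** (Informal; Theorems 6 and 7 in Appendix A are the formal statements). *For almost every panel, the following hold at every date $t$ and horizon $h\ge1$.*

- *If $D_t<0$, the history $Y_{\le t}$ determines $\mu_t$, and microdata have no forecasting value.*
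- *If $D_t>0$, microdata strictly lower the mean squared error of every series.*
- *As $n\to\infty$, with shock sizes allowed to depend on $n$,*

$$
V^n_{t,h}=\sum_{d=1}^n\min\Big\{\big(D_t^{(d)}\big)^+,\,F_{t,h}^{(d)}\Big\}+o(n). \tag{3}
$$

Counting equations and unknowns suggests (1), but three obstacles stand in the way of a proof. First, every finite window starts from an unknown infinite-dimensional state. Second, the same $W$ is used at all dates, so the equations are dependent. A rival history can, for example, revisit true states in a different order. Third, a rival can approach the truth without meeting it, so its equations have very different scales.

The proof measures the distance of a rival from the whole set of recent true states. It restarts the count at the rival's last close approach to that set, using a threshold that tightens into the past. The evidence against a rival then grows quadratically in the length of the window, which outweighs the cost of the unknown initial state.

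### 3.3 Discussion: Existing Embedding Theorems

Barański, Gutman and Śpiewak (2020) treat autonomous systems and require more observations than the dimension of the state space. Robinson (2005) allows an infinite-dimensional ambient space, but needs a finite-dimensional invariant set. Here the set of reachable states can itself be infinite-dimensional.

Stark et al. (2003) allow random forcing, but their reconstruction map depends on the forcing sequence. Here that sequence is unobserved. Unknown inputs are treated by Busvelle and Gauthier (2003) for finite-dimensional differential equations, and by Poe, Mallada and Vidal (2023) for linear systems with sparse inputs. I know of no earlier version of criterion (1) for nonlinear systems with a fixed observable, or of formula (3).

## 4 Results: A Menu-Cost Economy

There are $K$ sectors of equal size. A firm is described by its sector $j$, the age $v\ge1$ of its price, and its price gap $z$. At date $t$ it resets with probability $\lambda_{t,j}(z)$, which sets its gap and age to zero. Its age then rises by one. Its gap moves by the sectoral cost change $\Delta_{t+1,j}$ plus an idiosyncratic $N(0,\sigma^2)$ shock, whose density is $\varphi$.

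The state $\mu_t$ is the distribution of $(j,v,z)$ before the date-$t$ resets. Inflation is $\int z\lambda_{t,j}(z)\,d\mu_t$.

Cost changes are $\Delta_t=\bar\Delta_t+B_tu_t$. The deterministic quantities $\bar\Delta_t$, $B_t$ and $B_t^{-1}$ are bounded uniformly in $t$. The first shock is common to all sectors: the entries of the first column of $B_t$ are bounded below by a positive constant.

The hazards are deterministic measurable functions. For some $\lambda_0,\bar z>0$ they satisfy

$$
\inf_{z'}\int\lambda_{t,j}(z)\varphi(z-z')\,dz\ge\lambda_0,\qquad
\lambda_{t,j}\le1-\lambda_0\ \text{ on }[-\bar z,\bar z]. \tag{4}
$$

This covers Calvo pricing, bounded inaction bands around the reset point, and their mixtures.

**Proposition 2.** *This economy satisfies Assumptions 1–3 of Appendix A, and inflation is an admissible baseline series. It satisfies Assumption 5 if the shock densities are positive and the other baseline series are $C^1$ in the shocks. The date-$t$ distribution of price changes, by sector and spell length, determines $\mu_t$.*

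Appendix B gives the proof. The last statement shows that price quotes supply the information that Theorem 1 gives to the micro forecaster.

## 5 Implications for Models of Inflation

**Nonlinearity alone does not make microdata valuable.** In Section 4, the shocks may be large enough to push most firms out of their inaction bands. If $k_t<m$ at all dates, the aggregates still reveal the whole distribution.

**Size sets the amount, and number sets the duration.** Suppose that $k<m$ shocks are always of order one, and that the others are normally no larger than the rounding unit $2^{-n}$. For $S$ periods, $J>m-k$ of the others become $2^b$ times that unit, where $b\le n$. At $r\ge0$ periods after this episode, (3) gives

$$
V^n_{t,h}=b\,\min\Big\{\big[S(k+J-m)-r(m-k)\big]^+,\ h(m-k)\Big\}+o(n).
$$

The leading term is logarithmic in the size of the shocks. It lasts for $S(k+J-m)/(m-k)$ periods after they stop.

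**The value is collected after the shocks.** The leading term of (3) vanishes while the forecast window lies inside the episode. New shocks then obscure the next releases for both forecasters. For a fixed calendar, put

$$
v_t=\lim_nV^n_{t,1}/n=\min\{D_t^+,(m-k_{t+1})^+\}.
$$

Then $D_{t+1}^+=D_t^++(k_{t+1}-m)^+-v_t$. Between two dates $s<e$ with no backlog,

$$
\sum_{t=s}^{e-1}v_t=\sum_{t=s+1}^{e}(k_t-m)^+ .
$$

Each excess shock thus yields exactly one unit of later forecasting value.

This timing resembles the evidence in Chen et al. (2026). Their twelve-month micro forecast missed the 2021–22 surge and was most useful during the 2023–24 disinflation. The comparison is qualitative, since they evaluate estimated forecasts by absolute error.

## 6 Conclusion

For a generic panel, microdata are useless when releases outnumber shocks over every interval ending today. They are useful when shocks outnumber releases over some such interval.

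The results concern forecasters who know the model and the calendar, so they exclude gains that arise from estimation error. Formula (3) is asymptotic in the precision of the data. When $D_t=0$, it shows that the value is $o(n)$, but does not say whether the value is zero. Counting should not be expected to settle that case. The Gaussian process $u_t+\beta u_{t-1}$ has one series and one shock, and its past reveals the shock for $|\beta|<1$ but not for $|\beta|>1$.

# Appendix

## A Theory of the Scan Criterion

### A.1 Setup

Logarithms are in base 2, $|\cdot|$ is the maximum norm, and $C$ is a constant that may change between occurrences.

The state space $\mathcal M$ is a closed subset of a separable Banach space, with diameter at most one. Put $U=[-1,1]^K$ and let $T_t:\mathcal M\times U\to\mathcal M$. Write $T_{s,t}(x,w)$ for the date-$t$ state reached from the date-$s$ state $x$ under shocks $w=(w_{s+1},\dots,w_t)$.

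The $\varepsilon_t$ are independent, with densities on $U$ bounded by $C$. The first shock is always active, with $a_{t,1}=0$. A shock path $w$ is *admissible* if $|w_{t,i}|\le2^{-a_{t,i}}$ for all $t$ and $i$.

#### A.1.1 Assumptions

**Assumption 1** (Stability). For some $\rho<1$ and all $s<t$, $x,x',w,w'$,
$$\|T_{s,t}(x,w)-T_{s,t}(x',w')\|\le C\rho^{t-s}\|x-x'\|+C|w-w'|.$$

Every shock history therefore generates a unique state path, $\mu_t=\lim_{s\to-\infty}T_{s,t}(x,u)$.

**Assumption 2** (Memory). For all $s<t$, $x,w,w'$,
$$\|T_{s,t}(x,w)-T_{s,t}(x,w')\|\ge2^{-C(t-s)^C}|w-w'|.$$

**Assumption 3** (Moments, index and baseline).

(i) There are 1-Lipschitz functions $f_j:\mathcal M\to[-1,1]$, $j\ge0$, with $f_0\equiv1$ and the following property. If $p\ge2$ and $\|x-x'\|\ge2^{-p}$, then $|f_j(x)-f_j(x')|\ge p^{-C}\|x-x'\|$ for some $j\le p^C$.

(ii) The index $\ell:\mathcal M\to[-1,1]$ is Lipschitz. The function $\ell(T_t(x,w))$ increases in the first coordinate of $w$ with slope at least $1/C$.

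(iii) If $p\ge0$ and $\|x-x'\|\le2^{-p}$, then $|g_t^0(x)-g_t^0(x')|\le C(1+p)^C2^{-p}$.

**Assumption 4** (Episodes end, at precision $n\le\infty$). For every $t$, some date $s\in[t-C\log^C(2+|t|),\,t]$ has $D_s^{(n)}<0$.

Assumption 4 at precision $\infty$ implies it at every $n$. It holds for almost every calendar whose $k_t$ are i.i.d. with mean below $m$. Indeed, if the last $q$ dates up to $t$ all have $D_s\ge0$, concatenating intervals gives an interval ending at $t$, of length at least $q$, on which $\sum(k_r-m)\ge0$. Hoeffding's inequality and the Borel–Cantelli lemma then apply.

The last assumption is needed only for Theorem 6(b).

**Assumption 5** (Regularity). The shock densities are positive on $U$. The functions $f_j$, $\ell$ and $g_t^0$, evaluated at $T_{s,t}(x,w)$, are $C^1$ in $w$. For all $t$ and $h\ge1$, the numbers $\mathbb E[f_j(\mu_{t+h})\mid\mu_t=x]$, $j\ge0$, determine $x$.

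Let $\psi_0,\psi_1,\dots$ be the functions $1,\sin y,\cos y,\sin2y,\dots$, and put $\theta_i=2^{-\log^2(1+i)}$. The $m$ coordinates of $W$ in (2) are independent copies of

$$
\sum_{i,j\ge0}\xi_{ij}\,\theta_i\theta_j\,\psi_i(\ell(x))\,f_j(x),\qquad \xi_{ij}\ \text{i.i.d. }N(0,1).
$$

I write $\xi$ for the collection of all these coefficients.

#### A.1.2 Notation for the proofs

Throughout, $n$ is large. The symbol $L$ denotes a quantity $C\log^Cn$ that may change between occurrences. Its constants may depend on the assumptions, on $\tau$, and on the fixed dates and parameters of the statement being proved. They do not depend on the realized shocks. If $L$ appears in both a hypothesis and a conclusion, the second may depend on the first.

Let $\Xi_n$ be the event that $\sum|\xi_{ij}|\theta_i\theta_j(1+i)\le n$ for each coordinate of $W$. Almost every $\xi$ lies in $\Xi_n$ for all large $n$. On $\Xi_n$, for $0\le p\le n$,

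$$
\|x-x'\|\le C2^{-p}\quad\Longrightarrow\quad|g_t(x)-g_t(x')|\le2^{L-p}. \tag{A.1}
$$

A family $X=(x_t)_{t\in I}$ of states is *separated* if $|I|\le n^2$ and the values $\ell(x_t)$ are at least $n^{-6}$ apart. Assumption 3(ii) gives $\mathbb P(|\ell(\mu_t)-y|\le\delta\mid\mathcal F_{t-1})\le C\delta$ for every $y$. A union bound therefore shows that, for $|I|\le n^2$,

$$
\mathbb P\big((\mu_t)_{t\in I}\text{ is not separated}\big)\le Cn^{-2}. \tag{A.2}
$$

Given $X$ and an integer $p\le n$, the *depth* $\alpha(y)$ of a state $y$ is the largest integer in $[0,p]$ with $\operatorname{dist}(y,X)\le2^{-\alpha(y)}$.

Let $G_p(s,e)$ be the set of admissible shock paths on $(s,e]$ with coordinates in $2^{-p}\mathbb Z$. Rounding toward zero maps admissible paths into this set. Finally, put

$$
D_{s,e}^{(d)}=\max_{s\le c<e}\sum_{t=c+1}^e\big(k_t^{(d)}-m\big).
$$

### A.2 Preliminary Results

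#### A.2.1 Two lemmas

The first lemma bounds the chance that a given rival path reproduces the data. Up to a factor $2^L$ per date, the bound is what independent measurements would give.

**Lemma 3.** *Let $X=(x_t)_{t\in I}$ be separated, let $p\le n$, and let $y_t\in\mathcal M$ for $t\in I'\subset I$. Then*

$$
\mathbb P_\xi\Big(|g_t(y_t)-g_t(x_t)|\le2^{L-p}\ \ \forall t\in I'\Big)\le\prod_{t\in I'}2^{L-m(p-\alpha(y_t))}.
$$

*Proof.* Dates with $\alpha(y_t)=p$ may be dropped from $I'$. For the others, $\eta_t:=\operatorname{dist}(y_t,X)>2^{-\alpha(y_t)-1}\ge2^{-n}$.

Let $W_1$ be one coordinate of $W$. Take real numbers $c_t$, equal to zero outside $I'$, and define

$$
\nu(f)=\sum_{t\in I'}c_t\big(f(y_t)-f(x_t)\big),\qquad
\zeta^2=\operatorname{Var}\nu(W_1)=\sum_{i,j}\theta_i^2\theta_j^2\,\nu\big(\psi_i(\ell)f_j\big)^2 .
$$

I claim that

$$
|c_t|\,\eta_t\le2^L\zeta\qquad\text{for all }t\in I'. \tag{A.3}
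$$

*Step 1: cutoff functions.* Put $b=n^{-6}/(2n^2+4)$. There are at most $n^2$ numbers $\min_s|\ell(y_t)-\ell(x_s)|$. Hence some interval $(qb,(q+1)b)$ with $1\le q\le n^2+1$ contains none of them.

Let $\chi_s$ be the indicator of the interval of radius $(q+\frac12)b$ around $\ell(x_s)$, convolved with the standard mollifier scaled to $[-b/2,b/2]$. It equals one within $qb$ of $\ell(x_s)$. It vanishes at distance $(q+1)b$ or more, and $(q+1)b\le n^{-6}/2$. Thus $\chi_s(\ell(x_r))=\mathbf 1\{r=s\}$. Moreover $\chi_s(\ell(y_t))\in\{0,1\}$, and for each $t$ it equals one for at most one $s$.

The standard mollifier is proportional to $\exp(-1/(1-y^2))$ on $(-1,1)$, and its Fourier transform is at most $C\exp(-\sqrt{|\omega|}/C)$ in modulus. The Fourier coefficients of $\chi_s$ on $[-\pi,\pi]$ therefore satisfy $|\hat\chi_{s,i}|\le C\exp(-\sqrt{bi}/C)$. Splitting the sum at $i=b^{-3}$ gives $\sum_i\hat\chi_{s,i}^2/\theta_i^2\le2^L$. By Cauchy–Schwarz,

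$$
\big|\nu(\chi_s(\ell)f_j)\big|\le2^L\zeta\qquad(s\in I,\ j\le n^C). \tag{A.4}
$$

*Step 2: dates that lie on no cycle.* Draw an arrow $t\to s$ when $t\in I'$ and $\chi_s(\ell(y_t))=1$. Each date has at most one outgoing arrow. Loops count as cycles. By construction,

$$
\nu(\chi_s(\ell))=\sum_{t\to s}c_t-c_s .
$$

Suppose that $s$ lies on no directed cycle. Sum this identity over $s$ and all dates from which $s$ can be reached. These dates form a tree, and the sum telescopes to $-c_s$. Hence $|c_s|\le2^L\zeta$, by (A.4) with $j=0$. Since $\eta_s\le1$, this gives (A.3) for such dates.

*Step 3: dates on a cycle.* Let $t$ lie on a cycle, with $t\to s$. By Assumption 3(i), some $j\le n^C$ has $|f_j(y_t)-f_j(x_s)|\ge n^{-C}\eta_t$. The function $f=\chi_s(\ell)(f_j-f_j(x_s))$ vanishes on $X$, so

$$
\nu(f)=\sum_{r\to s}c_r\big(f_j(y_r)-f_j(x_s)\big).
$$

Every $r\ne t$ in this sum lies on no cycle. Step 2 and (A.4) now give (A.3) for $t$.

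*Step 4: the probability.* By (A.3), $\sum_tc_t^2\eta_t^2\le2^L\zeta^2$ for every $c$. The Gaussian vector with coordinates $(W_1(y_t)-W_1(x_t))/\eta_t$ thus has covariance at least $2^{-L}$ times the identity. Its density is at most $2^{L|I'|}$.

The event in the lemma confines coordinate $t$ to a fixed interval of length at most $2^{L-(p-\alpha(y_t))}$. Multiplying over the $m$ independent coordinates of $W$ completes the proof. ∎

The second lemma counts rivals, weighting each by the probability in Lemma 3. This is where the scan statistic arises.

**Lemma 4.** *Let $X$ be separated, $p\le n$, $0<e-s\le L$ and $x\in\mathcal M$. For $w\in G_p(s,e)$, put $\alpha_t=\alpha(T_{s,t}(x,w))$. Then*

$$
\sum_{w\in G_p(s,e)}2^{-m\sum_{t=s+1}^e(p-\alpha_t)}\;2^{-\sum_{d=\alpha_e+1}^pD_{s,e}^{(d)}}\le2^L .
$$

*Proof.* Sort the paths by their depths $\alpha_t$ and by a nearest member of $X$ at each date. There are at most $((n+1)n^2)^{e-s}\le2^L$ classes. Fix one, and put $\bar\alpha_t=\max_{t\le r\le e}\alpha_r$.

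Two paths $w,w'$ in the class reach states within $2^{1-\alpha_r}$ of each other at date $r$. Assumption 2, applied for each $r\ge t$, gives $|w_t-w_t'|\le2^{L-\bar\alpha_t}$. Coordinate $(t,i)$ therefore takes at most $2^{L+(p-\max\{\bar\alpha_t,a_{t,i}\})^+}$ values in the class. Also,

$$
\sum_i\big(p-\max\{\bar\alpha_t,a_{t,i}\}\big)^+=\sum_{d=\bar\alpha_t+1}^pk_t^{(d)}.
$$

Since $\alpha_t\le\bar\alpha_t$, the size of the class times $2^{-m\sum_t(p-\alpha_t)}$ has logarithm at most

$$
L+\sum_{d=1}^p\ \sum_{t:\,\bar\alpha_t<d}\big(k_t^{(d)}-m\big).
$$

The sequence $\bar\alpha_t$ is nonincreasing. So $\{t:\bar\alpha_t<d\}$ is empty for $d\le\alpha_e$, and is a nonempty interval ending at $e$ for $d>\alpha_e$. In the second case the inner sum is at most $D_{s,e}^{(d)}$. Summing over classes proves the lemma. ∎

#### A.2.2 Reconstructing the state

The following proposition is the embedding theorem behind both main results.

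**Proposition 5.** *Suppose that Assumptions 1–3 hold, and that Assumption 4 holds at precision $n$ with a constant independent of $n$. Fix $\gamma\in(0,1)$ and a date $t$ with $D_t^{(n)}<0$. Put $N=\lceil n^{1+\gamma}\rceil$.*

*There is an event $\mathcal E_n$, of joint probability at most $Cn^{-2}$ over $\xi$ and the shocks, such that the following holds on $\Xi_n\setminus\mathcal E_n$. Every admissible history $u'$ that reproduces $Y^n_{t-N:t}$ generates a state $\mu_t'$ with*

$$
\|\mu_t'-\mu_t\|\le2^{-(1-\gamma)n}.
$$

*Proof.* Relabel dates so that the date in question is $0$. Condition on the true shocks and put $X=(\mu_t)_{-N\le t\le0}$. By (A.2), I may assume that $X$ is separated.

Let $t_0<\dots<t_P=0$ be the dates in $[-N,0]$ with $D^{(n)}<0$. By Assumption 4, their gaps are at most $L$, and $N/L\le P\le N$. Define

$$
\Lambda=\gamma n/3,\qquad\kappa=\Lambda/N,\qquad\delta_i=2^{-n+\kappa i},\qquad\eta_t=\operatorname{dist}(\mu_t',X).
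$$

Steps 1–3 rule out histories with $\eta_0>2^{-n+2\Lambda}$. Suppose that $u'$ is one.

*Step 1: choosing a restart date.* There are two cases.

In the first case, $\eta_{t_i}\le\delta_i$ for some $i$. Take the largest such $i$, which is less than $P$ because $\kappa P\le\Lambda$. Let $x$ be a member of $X$ nearest to $\mu'_{t_i}$.

In the second case there is no such $i$. Put $i=0$. By Assumption 1, all states that a history can generate at date $t_0$ lie within $2^{-n}$ of a fixed set of at most $2^{Cn^2}$ states. To construct this set, start from any fixed state $Cn$ periods earlier and put the shocks on a grid of mesh $2^{-n}/C$. Let $x$ be a member of this set nearest to $\mu'_{t_0}$.

In both cases $\|x-\mu'_{t_i}\|\le\delta_i$, and $\eta_{t_j}>\delta_j$ for all $j>i$.

*Step 2: rounding the rival.* Put $p=\lfloor n-\kappa i\rfloor$ and $q=P-i$. Round $u'$ to a path $w\in G_p(t_i,0)$. Put $y_t=T_{t_i,t}(x,w)$ and $\alpha_t=\alpha(y_t)$. Assumption 1 gives $\|y_t-\mu_t'\|\le C2^{-p}$. By (A.1),

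$$
|g_t(y_t)-g_t(\mu_t)|\le2^{L-p}\qquad(t_i<t\le0). \tag{A.5}
$$

Moreover $\eta_t\le C2^{-\alpha_t}$. Hence $p-\alpha_{t_j}\ge\kappa(j-i)-C$ for $j>i$. For $j=P$, the bound improves by $\Lambda$, because $\eta_0>2^{\Lambda}\delta_P$. Summing over $j$ gives

$$
\sum_{j=i+1}^P(p-\alpha_{t_j})\ge\Lambda+\tfrac12\kappa q^2-Cq. \tag{A.6}
$$

*Step 3: the union bound.* Fix $i$ and $x$. For $d\le p$, each block satisfies $D^{(d)}_{t_{j-1},t_j}\le D^{(n)}_{t_j}\le-1$. Lemma 4 is uniform in the initial state. Applying it to the blocks in turn, starting from the last, gives

$$
\sum_{w\in G_p(t_i,0)}2^{-m\sum_t(p-\alpha_t)}\,2^{\sum_{j>i}(p-\alpha_{t_j})}\le2^{Lq}.
$$

The paths $y$ and condition (A.6) do not depend on $\xi$, and the window has at most $Lq$ dates. By Lemma 3, the probability that some $w$ satisfies both (A.5) and (A.6) is at most

$$
2^{Lq-\Lambda-\kappa q^2/2}.
$$

In the first case there are at most $n^4$ pairs $(i,x)$. Their total contribution is at most $n^42^{L^2/(2\kappa)-\Lambda}$. This is exponentially small in $n$, since $1/\kappa\le Cn^\gamma$.

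In the second case $q=P$, and the total contribution is at most $2^{Cn^2+LP-\kappa P^2/2}$. This is also exponentially small, since $P\le n^2$ and $\kappa P^2\ge n^{2+\gamma}/L$.

*Step 4: identifying the date.* Outside these events, every consistent history has $\|\mu_0'-\mu_s\|\le2^{-n+2\Lambda}\le2^{-n/3}$ for some $s\in[-N,0]$. By (A.1), $|g_0(\mu_s)-g_0(\mu_0)|\le2^{L-n/3}$.

If $s\ne0$, separation gives $\|\mu_s-\mu_0\|\ge n^{-6}/C$. Apply Lemma 3 to the one-point family $(\mu_0)$, with $y_0=\mu_s$ and $p=\lfloor n/3\rfloor$. The probability of the last inequality for $g_0$ is then at most $2^{L-n/3}$. Excluding these $N$ events forces $s=0$, which proves the proposition. ∎

#### A.2.3 Roadmap of the proofs

Section A.3 treats exact data. Redundancy follows from Proposition 5, and strict improvement follows from a perturbation argument. Section A.4 computes the entropy of a finite block of rounded releases and derives (3) by the chain rule.

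### A.3 Exact Data

**Theorem 6.** *Fix a calendar. Suppose that Assumptions 1–3 hold, and that Assumption 4 holds at precision $\infty$. For almost every $\xi$, the following hold at every date $t$.*

*(a) If $D_t<0$, then $\mu_t$ is almost surely a measurable function of $Y_{\le t}$. The law of $(\mu_r)_{r\ge t}$ given $Y_{\le t}$ equals its law given $\mathcal F_t$.*

*(b) If $D_t>0$ and Assumption 5 holds, then for every coordinate $\pi$ of $Y$ and every $h\ge1$,*

$$
\mathbb E\big(\pi_{t+h}-\mathbb E[\pi_{t+h}\mid\mathcal F_t]\big)^2<\mathbb E\big(\pi_{t+h}-\mathbb E[\pi_{t+h}\mid Y_{\le t}]\big)^2 .
$$

*If $k_r<m$ at all dates, part (a) needs Assumption 2 only for $t-s=1$.*

#### A.3.1 Proof of part (a)

For each possible value of $Y^n_{t-N:t}$, choose one admissible history that reproduces it. Let $\hat\mu_t^n$ be the date-$t$ state of that history. Since $D_t^{(n)}\le D_t<0$, Proposition 5 applies for all large $n$. By the Borel–Cantelli lemma and Fubini's theorem, for almost every $\xi$, $\hat\mu_t^n\to\mu_t$ almost surely. This proves measurability.

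Future shocks are independent of $\mathcal F_t$. The law of the future given $\mathcal F_t$ therefore depends only on $\mu_t$, which gives the equality of conditional laws.

If $k_r<m$ at all dates, every block in Proposition 5 has length one. This proves the last sentence of the theorem. ∎

#### A.3.2 Proof of part (b)

Choose $s<t$ with $\sum_{r=s+1}^tk_r>m(t-s)$, and fix $\mu_s=x$. Let $w$ be the vector of active shocks on $(s,t]$, and let $Y(w)$ stack the releases on $(s,t]$.

*Step 1: the releases do not determine $w$.* For almost every $\xi$, termwise differentiation shows that $Y$ is $C^1$. Its rank is always below $\dim w$, and is constant on the open set where it is largest. By the constant rank theorem, there are local $C^1$ coordinates in which $Y$ does not depend on one of the variables. Since $w$ has a positive density, Fubini's theorem shows that $w$ is not almost surely a function of $Y$.

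*Step 2: perturbing the target.* For bounded $f$, put

$$
M_f(w)=\mathbb E[f(\mu_{t+h})\mid\mu_t=T_{s,t}(x,w)].
$$

Let $M$ be this function when $f$ is the coordinate of $g_{t+h}$ that defines $\pi$. Let $\mathcal B_x$ be the set of $\xi$ for which $M$ is almost surely a function of $Y$. This condition is measurable in $(x,\xi)$, because it is equivalent to $\lim_n\mathbb E\operatorname{Var}(M\mid Y^n)=0$.

Let $\chi$ range over the countable family of functions $1-\sum_l\chi_l$, where the $\chi_l$ are finitely many cutoffs as in Lemma 3, with rational parameters and disjoint supports. Define

$$
\Omega_\chi=\{w:\chi(\ell(T_{s,r}(x,w)))=0\text{ for }s<r\le t\}.
$$

Fix $f=\chi(\ell)f_j$. Since $\sum_i\hat\chi_i^2/\theta_i^2<\infty$, adding multiples of $f$ to the series $\pi$ moves $\xi$ along a square-summable direction. Along such a line, $Y$ does not change on $\Omega_\chi$, and $M$ changes by multiples of $M_f$.

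If two points of the line lie in $\mathcal B_x$, subtraction shows that $M_f$ is almost surely a function of $Y$ on $\Omega_\chi$. The component of $\xi$ along the line is Gaussian and independent of the remainder. So lines that meet $\mathcal B_x$ at most once contribute probability zero.

Consequently, for almost every $\xi\in\mathcal B_x$ and all $(\chi,j)$, the function $M_{\chi(\ell)f_j}$ is almost surely a function of $Y$ on $\Omega_\chi$.

*Step 3: a contradiction.* Fix such a $\xi$, and draw $w,w'$ independently from the conditional law of $w$ given $Y$. Almost surely,

$$
M_{\chi(\ell)f_j}(w)=M_{\chi(\ell)f_j}(w')\quad\text{for all }(\chi,j)\text{ with }w,w'\in\Omega_\chi.
$$

The two paths visit finitely many index values on $(s,t]$. Choose a sequence of functions $\chi$ that vanish at these values and tend to one elsewhere. By Assumption 3(ii), the law of $\ell(\mu_{t+h})$ given $\mu_t$ has no atoms. Dominated convergence gives $M_{f_j}(w)=M_{f_j}(w')$ for every $j$.

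Assumption 5 now gives $T_{s,t}(x,w)=T_{s,t}(x,w')$, and Assumption 2 gives $w=w'$. Thus $w$ is almost surely a function of $Y$, contrary to Step 1. Hence $\mathcal B_x$ is null for every $x$.

By Fubini's theorem, for almost every $\xi$, $\xi\notin\mathcal B_{\mu_s}$ almost surely. If the two mean squared errors were equal, $\mathbb E[\pi_{t+h}\mid\mathcal F_t]$ would be a function of $Y_{\le t}$. Conditioning on $\mathcal F_s$ would then give $\xi\in\mathcal B_{\mu_s}$ almost surely. The inequality is therefore strict. ∎

### A.4 Rounded Data

**Theorem 7.** *Fix a sequence of calendars indexed by $n$. Suppose that Assumptions 1–3 hold, and that the $n$-th calendar satisfies Assumption 4 at precision $n$, with a constant independent of $n$. Then, for almost every $\xi$, formula (3) holds for every $t$ and $h\ge1$.*

#### A.4.1 The entropy of a block

For $s<e$, define

$$
R_n(s,e)=\sum_{d=1}^n\Big[\sum_{t=s+1}^ek_t^{(d)}-\big(D_{s,e}^{(d)}\big)^+\Big]
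=\sum_{d=1}^n\ \min_{s\le c\le e}\Big[\sum_{t=s+1}^ck_t^{(d)}+m(e-c)\Big], \tag{A.7}
$$

and put $R_n(s,s)=0$.

**Proposition 8.** *Under the assumptions of Theorem 7, for almost every $\xi$ and all $s<e$,*

$$
H(Y^n_{s+1:e}\mid\mathcal F_s)=R_n(s,e)+o(n).
$$

*Along those $n$ for which $D_s^{(n)}<0$, the same holds with $Y^n_{\le s}$ in place of $\mathcal F_s$.*

*Proof. Step 1: lower bound.* It suffices to treat $\mathcal F_s$, since conditioning on less information raises entropy. Condition on the true shocks, and suppose that $X=(\mu_t)_{s<t\le e}$ is separated. Let $Z$ count the paths $w\in G_n(s,e)$ with

$$
|g_t(T_{s,t}(\mu_s,w))-Y_t|\le2^{L-n}\qquad(s<t\le e).
$$

Lemmas 3 and 4 give $\mathbb E_\xi Z\le2^{L+\sum_d(D_{s,e}^{(d)})^+}$. Use Markov's inequality with a factor $n^2$, then (A.2) and the Borel–Cantelli lemma. Almost surely, $Z$ obeys a bound of the same form for all large $n$.

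On $\Xi_n$, every shock path that starts from $\mu_s$ and yields the realized $Y^n_{s+1:e}$ rounds to a path counted by $Z$. Since the shock densities are bounded, each rounding cell has probability at most $C2^{-\sum_d\sum_tk_t^{(d)}}$.

For almost every $\xi$, the conditional probability of the realized $Y^n_{s+1:e}$ given $\mathcal F_s$ is therefore at most $2^{L-R_n(s,e)}$, with probability tending to one. Its negative logarithm is always nonnegative, and $0\le R_n\le Cn$. Taking expectations gives the lower bound.

*Step 2: nested cuts.* Let $c_d$ be the largest minimizer in the $d$-th term of (A.7). The objective at $d+1$ minus the objective at $d$ is nondecreasing in $c$. Hence $c_{d+1}\le c_d$.

Put $p_t=\#\{d\le n:c_d\ge t\}$. Then $p_t$ is nonincreasing in $t$, and $d\le p_t$ if and only if $t\le c_d$. It follows that

$$
R_n(s,e)=\sum_{t=s+1}^e\Big[\sum_{d\le p_t}k_t^{(d)}+m(n-p_t)\Big]. \tag{A.8}
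$$

*Step 3: upper bound.* Fix a rational $\gamma\in(0,1)$. When conditioning on $\mathcal F_s$, put $\hat\mu=\mu_s$. When conditioning on $Y^n_{\le s}$, let $\hat\mu$ be the estimator $\hat\mu_s^n$ of Section A.3.1. By Proposition 5 and the Borel–Cantelli lemma, for almost every $\xi$ the event $\|\hat\mu-\mu_s\|\le2^{-(1-\gamma)n}$ has probability tending to one. The block $Y^n_{s+1:e}$ takes at most $2^{Cn}$ values, so the complementary event contributes $o(n)$ to its entropy.

Record each $u_t$ to $p_t$ digits. This costs at most $\sum_{d\le p_t}k_t^{(d)}+C$ bits. On the likely event, Assumption 1 and the monotonicity of $p_t$ then locate $\mu_t$ to within $C2^{\gamma n-p_t}$. By (A.1), specifying $Y_t^n$ costs at most $m(n-p_t+\gamma n)+L$ further bits.

By (A.8), the entropy is at most $R_n(s,e)+m(e-s)\gamma n+o(n)$. Letting $\gamma\to0$ completes the proof. ∎

#### A.4.2 Proof of Theorem 7

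Put $e=t+h$. For each $n$, Assumption 4 gives a date $s\le t$ with $D_s^{(n)}<0$, and these dates range over a finite set. The chain rule gives

$$
H(Y^n_{t+1:e}\mid Y^n_{\le t})=H(Y^n_{s+1:e}\mid Y^n_{\le s})-H(Y^n_{s+1:t}\mid Y^n_{\le s}).
$$

By Proposition 8,

$$
V^n_{t,h}=R_n(s,e)-R_n(s,t)-R_n(t,e)+o(n).
$$

Fix $d\le n$ and drop the superscript. Since $D_s<0$, extending an interval to the left of $s$ lowers its sum. Thus $D_{s,r}=D_r$ for $r>s$, and digit $d$ contributes

$$
D_t^++D_{t,e}^+-D_e^+ .
$$

Put $S=\sum_{r=t+1}^e(k_r-m)$. By the definitions, $D_{t,e}^+=S+F_{t,h}$ and $D_e^+=S+\max\{D_t^+,F_{t,h}\}$. The contribution is therefore $\min\{D_t^+,F_{t,h}\}$. Summing over $d$ gives (3). ∎

## B Verifying the Assumptions in the Menu-Cost Economy

This appendix proves Proposition 2. The norm is one half of the $L^1$ norm. Let $\Delta_{\max}$ bound all cost changes.

Let $\mathcal M$ be the set of densities $x=(x_{j,v}(z))$ with mass $1/K$ in each sector, such that every cohort $x_{j,v}$

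1. is the convolution of $\varphi$ with a nonnegative measure;
2. has mass at most $(1-\lambda_0)^{v-1}$;
3. is at most the $N(c,v\sigma^2)$ density, for some $|c|\le v\Delta_{\max}$.

This set is closed. By property 1 and (4), at least a fraction $\lambda_0$ of every cohort resets each period. It follows that $T_t$ maps $\mathcal M\times U$ into $\mathcal M$.

**Assumption 1.** For fixed aggregate shocks, each firm follows a Markov chain within its sector. Whatever its state at date $t$, it resets at $t+1$ with probability at least $\lambda_0$. Its law at $t+2$ is then independent of that state. Hence the distance between two members of $\mathcal M$ never increases, and contracts by $1-\lambda_0$ every two periods.

Changing the shock at one date moves that date's state by at most $C|w_r-w_r'|$, because $\varphi'$ is integrable. Summing these geometrically decaying effects gives Assumption 1.

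**Assumption 2.** Fix a sector and an age $v\le t-s$. Let $\Delta_1,\dots,\Delta_v$ be the sector's last $v$ cost changes, oldest first. The date-$t$ cohort is a multiple, at least $\lambda_0/K$, of

$$
\beta_v(z_v)=\int\prod_{i=1}^v\varphi(z_i-z_{i-1}-\Delta_i)\prod_{i=1}^{v-1}\big(1-\lambda_i(z_i)\big)\,dz_1\cdots dz_{v-1},
$$

where $z_0=0$ and $\lambda_i$ is the hazard that the cohort faces at age $i$.

Put $A_-=[-\bar z,-\bar z/2]$, $A_+=[\bar z/2,\bar z]$ and $\varrho=\beta_v(A_+)/\beta_v(A_-)$. By (4), both masses are at least $C^{-v}$. The ratio $\varrho$ is therefore $C^v$-Lipschitz as a function of the date-$t$ state, and also as a function of $(\Delta_1,\dots,\Delta_v)$.

Now raise $\Delta_1$ to $\Delta_1'$, holding the other changes fixed, and write $\beta_i'$ for the resulting densities. For $z<z'$, put

$$
Q_i(z,z')=\beta_i(z)\beta_i'(z')-\beta_i(z')\beta_i'(z).
$$

Direct calculation gives $Q_1\ge0$, and $Q_1\ge(\Delta_1'-\Delta_1)/C$ on $A_-\times A_+$. The composition formula for $2\times2$ determinants (Karlin, 1968) reads

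$$
Q_{i+1}(z,z')=\iint_{y<y'}Q_i(y,y')\,(1-\lambda_i(y))(1-\lambda_i(y'))\,\Gamma\,dy\,dy',
$$

where, with $\Delta=\Delta_{i+1}$,

$$
\Gamma=\varphi(z-y-\Delta)\varphi(z'-y'-\Delta)-\varphi(z-y'-\Delta)\varphi(z'-y-\Delta).
$$

The factor $\Gamma$ is nonnegative. It is at least $1/C$ when both $(y,y')$ and $(z,z')$ lie in $A_-\times A_+$. By induction, $Q_v\ge C^{-v}(\Delta_1'-\Delta_1)$ on $A_-\times A_+$. Integrating over this set shows that $\varrho$ increases in $\Delta_1$ with slope at least $C^{-v}$.

For any two shock paths $w,w'$, it follows that

$$
|\Delta_1-\Delta_1'|\le C^v\Big(\|T_{s,t}(x,w)-T_{s,t}(x,w')\|+\max_{2\le i\le v}|\Delta_i-\Delta_i'|\Big).
$$

Induction on $v$ bounds the differences in all $t-s$ cost changes by $C^{(t-s)^2}$ times the distance between the states. Since $B_t^{-1}$ is bounded, Assumption 2 follows.

**Assumption 3.** Let $f_1,f_2,\dots$ list the moments $\frac12\int\cos(iz/R)\,x_{j,v}(z)\,dz$ and their sine analogues. Here $i\ge0$ and $R\ge1$ are integers, and the list is ordered by $v+i+R$.

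Suppose that $\delta=\|x-x'\|\ge2^{-p}$. By property 2, some cohort with $v\le Cp$ has a difference $q=x_{j,v}-x'_{j,v}$ with $\|q\|_1\ge\delta/(Cp)$. Take $R=\lceil C'p^2\rceil$ with $C'$ large. Periodizing $q$ with period $2\pi R$ and expanding in a Fourier series gives

$$
\|q\|_1\le\sum_{i\in\mathbb Z}|\hat q(i/R)|+2\int_{|z|>R}|q| .
$$

By property 3, the last term is at most $\|q\|_1/4$. By property 1, $|\hat q(\omega)|\le2\exp(-\sigma^2\omega^2/2)$, so the terms with $|i|>R^2$ also sum to at most $\|q\|_1/4$. Hence $|\hat q(i/R)|\ge p^{-C}\delta$ for some $0\le i\le R^2$. This proves (i).

For (ii), take $\ell(x)=\int\tanh(z)\,dx$. Raising the first shock shifts every cohort to the right. The cohorts of age one have total mass at least $\lambda_0$ and are normal with bounded means, so the slope is at least $1/C$.

For (iii), properties 2 and 3 and Cauchy–Schwarz give $\int_{|z|>R}|z|\,dx\le2^{-p}$ for all $x\in\mathcal M$. Inflation therefore differs by at most $C(1+p)^22^{-p}$ between states at distance at most $2^{-p}$.

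**Assumption 5.** The shocks enter only through Gaussian densities, so differentiation under the integral gives the required smoothness, including for inflation.

The map $x\mapsto\mathbb E[\mu_{t+1}\mid\mu_t=x]$ is linear. Its cohort of age $v+1$ is $(1-\lambda_{t,j})x_{j,v}$, convolved with $\varphi$ and with the law of $\Delta_{t+1,j}$. That law has bounded support, so its Fourier transform is nonzero almost everywhere. The expected distribution thus determines $x_{j,v}$ on $[-\bar z,\bar z]$. By property 1, $x_{j,v}$ is analytic, so it is determined everywhere.

Expected distributions again have property 1, and the shocks are independent over time. The argument therefore iterates to any horizon $h$. Finally, the moments $f_j$ determine an integrable density, because they give its Fourier transform at all rational frequencies.

**Price quotes.** The date-$t$ density of price changes, by sector and spell length, is $\lambda_{t,j}(z)\mu_{t,j,v}(z)$. By (4), the hazard is positive on a set of positive measure. Analyticity then determines every cohort of $\mu_t$. ∎
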